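# One Permutation Hashing on Weighted Data: Tight Error Bounds for Densification with $r$ Entries per Bin

Claude

*Autonomous unpublished manuscript*

## Abstract

One permutation hashing splits $D$ columns into $K$ equal bins and keeps one entry from each. On binary data, densification turns these entries into hashes whose collision rate estimates the Jaccard similarity with no bias and mean square error (MSE) $O(1/K)$. Bin-wise consistent weighted sampling (BCWS) carries the idea over to weighted data, but its worst-case MSE does not vanish. We determine how far this can be improved. For fixed $r$, large $K$ and $D\ge K^3$, the best worst-case MSE of a collision-rate estimator that keeps $r$ entries per bin is $\Theta(K^{-2r/(2r+1)})$. The lower bound allows any selection rule, any densification and any number of hashes, and it uses only the weights $0,1,\dots,r+1$. With one entry per bin, admitting the single extra weight $2$ therefore raises the MSE from $O(1/K)$ to $\Theta(K^{-2/3})$. In the same model, MSE $O(1/K)$ on general weights requires $\Omega(\log K/\log\log K)$ entries or $(\log K)$-bit words per bin, and $O(\log K)$ entries suffice.

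## 1 Introduction

For nonzero, nonnegative vectors $S,T\in\mathbb R^D$, the (weighted) Jaccard similarity is

$$J(S,T)=\frac{\sum_i\min(S_i,T_i)}{\sum_i\max(S_i,T_i)}.$$

To use $J$ in hash tables or linear classifiers, one maps each vector to hashes $h_1,\dots,h_M$ and works with the collision rate

$$\hat J(S,T)=\frac1M\sum_{j=1}^M 1\{h_j(S)=h_j(T)\}.\tag{1}$$

All results in this paper concern the estimator (1).

### 1.1 Consistent Weighted Sampling and Its Bin-wise Version

Consistent weighted sampling (CWS) [14, 11] gives each nonzero entry a key and a label, both computed from $(i,S_i)$ and shared random numbers. The keys are independent exponential variables with rates $S_i$, and the hash is the label of the entry with the smallest key. Two vectors collide with probability $J$, so $M$ independent repetitions give variance $J(1-J)/M$.

Li, Li and Zhang [12] proposed BCWS to avoid processing every entry $M$ times. BCWS divides the columns at random into $K$ bins, samples within bins, and densifies the empty ones. Their variants **Rs** and **Den** keep one entry per bin. Their re-randomized variants **RsRe** and **DenRe** return to the data for fresh samples.

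### 1.2 The Gap Between Binary and Weighted Data

On binary data, one entry per bin is enough. Let $f>1$ be the size of the union of two sets, and let it occupy $m$ bins with loads $f_1,\dots,f_m$. Theorem 1 of [12] shows that **Rs** with $M=K$ is unbiased, with

$$Var(\hat J)=J(1-J)\Big[\frac1K+\frac{K-1}{K}\cdot\frac{\mathbb E[f/m]-1}{f-1}\Big]\le\frac{2J(1-J)}K .$$

The inequality follows from $\mathbb E[f/m]\le\mathbb E\sum_k f_k^2/f\le 1+(f-1)/K$.

On weighted data, the guarantee in [12] needs the weights to be evenly spread, and some such assumption is necessary. Take $S=(1,\dots,1)$ and $T=(H,1,\dots,1)$. As $H\to\infty$ we have $J\to0$, while all four variants with $M=K$ have $\mathbb E\hat J\ge1-1/K$. The authors of [12] also report unsuccessful attempts to do better by using the bin sums. This raises the question of whether any choice of stored entries and densification can recover the binary guarantee.

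### 1.3 Our Results

We show that none can, even when the bin sums are provided. For $D\ge K^3$, large $K$ and fixed $r$, the best worst-case MSE is as follows.

| Entries per bin | Weights | Best worst-case MSE |
|---|---|---|
| $1$ | $\{0,1\}$ | $O(1/K)$, from [12] |
| $1$ | $\{0,1,2\}$, or arbitrary | $\Theta(K^{-2/3})$ |
| $r$ | $\{0,\dots,r+1\}$, or arbitrary | $\Theta(K^{-2r/(2r+1)})$ |
| $\lceil\log_2K\rceil$ | arbitrary | $O(1/K)$ |

For $D\ge K^{r+3}$ we also determine the trade-off between bias and MSE, up to constant factors. In particular, on weights $\{0,\dots,r+1\}$, an exactly unbiased scheme with $r$ entries per bin has worst-case MSE bounded away from zero.

## 2 One Permutation Hashing, Densification, and Related Work

One permutation hashing is due to [13], and densification to [17, 18]. Later work lowered the variance on binary data through re-randomization [12], circulant permutations [20], and repeated placement of each element [6, 7].

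For weighted data, Haeupler, Manasse and Talwar [10] reduce to unweighted sets at the cost of a small bias. BagMinHash [8] and DartMinHash [5] compute independent exact samples quickly, and [5] notes that BCWS lacks general guarantees. These algorithms let one column compete for many storage locations. We ask what is lost when each column belongs to a single bin of bounded capacity. We are not aware of an earlier lower bound for this question.

Our proof borrows several ideas. Broder and Mitzenmacher [3] showed that exact sampling schemes for set resemblance arise from min-wise independent permutations. We need a version that tolerates additive bias and weights. To obtain it, we use Charikar's triangle inequality for collision probabilities [4], the linearity test of [2], and dictatorship testing in the spirit of [1]. The hard weights are then found by an ascending-price procedure like that of Kelso and Crawford [9].

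## 3 Densification from Bin Summaries: Lower Bounds

Throughout, $K$ divides $D$. The *profile* of a vector records, for each bin, the multiset of weights in that bin, without their column indices. It determines the bin sums, the bin maxima and the empty bins.

**Definition.** An *$(r,b)$-scheme* uses a random seed $\omega$, independent of the data, and proceeds as follows.

1. The seed determines a partition of the columns into equal-sized bins $B_1,\dots,B_K$.
2. Each bin produces a *summary*: a set of at most $r$ of its nonzero entries $(i,S_i)$, together with a string of $b$ bits. The summary may be any function of the seed, the profile, and the entries in that bin.
3. The hashes $h_1(S),\dots,h_M(S)$ are arbitrary functions of the seed, the profile, and the $K$ summaries.

Neither $M$ nor the running time is restricted, and non-empty bins may be overwritten. **Rs** and **Den** are $(1,0)$-schemes. **RsRe** and **DenRe** are outside the model because they read the data again, although the example in Section 1.2 applies to them.

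For weights in $\{0,\dots,s\}$, we write

$$\beta=\max|\mathbb E\hat J-J|,\qquad \varepsilon=\max\mathbb E|\hat J-J|,\qquad \mathcal E=\max\mathbb E(\hat J-J)^2,$$

where the maxima are over nonzero $S,T\in\{0,\dots,s\}^D$. Clearly $\beta\le\varepsilon\le\sqrt{\mathcal E}$.

### 3.1 Theoretical Results

**Theorem 1.** *Fix $r\ge1$ and $b\ge0$. There are $c>0$ and $K_0$, depending only on $r$ and $b$, such that for $K\ge K_0$ every $(r,b)$-scheme satisfies the following on weights $\{0,\dots,r+1\}$.*

1. *If $D\ge K^3$, then $\varepsilon\ge cK^{-r/(2r+1)}$, and hence $\mathcal E\ge c^2K^{-2r/(2r+1)}$.*
2. *If $D\ge K^{r+3}$ and $\mathcal E\le c$, then $\beta\ge c\,(K\mathcal E)^{-r}$.*

The next theorem lets the summaries grow with $K$. It covers arbitrary encodings, such as fingerprints or quantized linear measurements.

**Theorem 2.** *There are absolute constants $c>0$ and $K_0$ with the following property. Let $K\ge K_0$ and $D\ge K^3$, and let $\rho$ be an integer with $1\le\rho\le c\log K/\log\log K$. Every $(r,b)$-scheme with $r\le\rho$ and $b\le\rho\log_2K$ has*

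$$\mathcal E\ge K^{-1+1/(136\rho)}$$

*on weights $\{0,\dots,17\rho\}$.*

At the largest permitted $\rho$, this bound is $(\log K)^{\Omega(1)}/K$. Thus MSE $O(1/K)$ on general weights requires $\Omega(\log K/\log\log K)$ entries or words per bin. Both theorems follow from one inequality.

**Proposition 1.** *There is an absolute constant $C\ge1$ such that the following holds. Consider an $(r,b)$-scheme on weights $\{0,\dots,s\}$, where $s\ge2$ and $s>r\ge0$. Let $n\ge1$ be an integer, and put $\lambda=n/K$ and $\gamma=\beta+K^2/D$. If $\varepsilon\sqrt n\le s^{-C}$, then*

$$\gamma\lambda^{1-s}+\lambda^{s-1}>s^{-Cs}\,2^{-b/(s-r)}.$$

### 3.2 Why a Second Nonzero Weight Matters

Here is the intuition for $r=1$. Suppose a vector has about $n$ nonzeros and the error is well below $1/\sqrt n$. Then a typical column must supply a share of the hashes that is nearly proportional to its weight.

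Consider two columns of weight $1$ in the same bin. They may compete for the same hashes, with one always beating the other, in which case storing the winner is enough. This is what happens on binary data.

Now raise the loser's weight to $2$. It must gain new hashes to reach its share. Consistency limits how many hashes may change, so it cannot also take over the winner's hashes. Both columns are now needed, and only one is stored.

A fraction of order $n/K$ of the columns share a bin, so the bias is of order at least $n/K$. Balancing this against $1/\sqrt n$ gives $n=K^{2/3}$. The appendix makes this rigorous for arbitrary hash values.

## 4 Weighted Data: A Matching Scheme

The upper bound decides which entries to keep by looking at all $M$ samples together.

**Algorithm 1.**

1. Partition the columns uniformly at random into $K$ equal bins.
2. For each nonzero $S_i$, compute its keys $a_{i1},\dots,a_{iM}$ in $M$ independent copies of CWS. Set $\pi_i=\min_j a_{ij}$.
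3. In each bin, keep the $r$ entries with the smallest $\pi_i$, or all nonzero entries if there are fewer.
4. Let $h_j$ be the output of the $j$-th copy of CWS on the vector of kept entries.

This is an $(r,0)$-scheme that does not use the profile.

**Theorem 3.** *Let $K\ge3$, $r\ge1$ and $M\le K$. For all nonzero, nonnegative $S,T\in\mathbb R^D$, Algorithm 1 satisfies*

$$|\mathbb E\hat J-J|\le2\Big(\frac MK\Big)^r,\qquad \mathbb E(\hat J-J)^2\le\frac{19}M+6\Big(\frac MK\Big)^{2r}.$$

*In particular, $M=\lfloor K^{2r/(2r+1)}\rfloor$ gives MSE at most $44K^{-2r/(2r+1)}$.*

This matches part 1 of Theorem 1. Smaller values of $M$ give MSE $O(1/M)$ and bias $O((M/K)^r)$, matching part 2. Taking $r=\lceil\log_2K\rceil$ gives MSE $O(1/K)$.

The purpose of Algorithm 1 is to show that the storage bounds are tight. As written, it spends $O(M)$ time on each nonzero, and we make no claim of speed.

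## 5 Conclusion

For binary data, one entry per bin already gives MSE $O(1/K)$. For weighted data in high dimension, no constant number of entries per bin does so with the estimator (1), and the best exponent is exactly $2r/(2r+1)$. A weighted scheme with the accuracy of $K$ CWS samples must use growing summaries, read the data again, or give up the rigid assignment of columns and storage to bins. We leave open the $\log\log K$ gap in the summary size needed for MSE $O(1/K)$.

## A Proofs of Theorems

In Sections A.1–A.3, all vectors lie in $\{0,\dots,s\}^D$, and $\vee$ is the entrywise maximum. The index $j$ is uniform on $\{1,\dots,M\}$, and $h=h_j$. Thus $\Pr(h(S)=h(T))$ is within $\beta$ of $J(S,T)$.

We let $h(0)$ be a reserved symbol and put $J(S,0)=\hat J(S,0)=0$ for $S\neq0$. Constants in $O(\cdot)$ are absolute.

### A.1 Consequences of Small Bias

**Lemma 1.** *For fixed vectors, each of the following rules fails with probability $O(\beta)$.*

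- *(a) If $S\ne0$ and $S,T$ have disjoint supports, then $h(S)\ne h(T)$.*
- *(b) $h(S\vee T)\in\{h(S),h(T)\}$.*
- *(c) Suppose $P\le Q\le V$, and $P=Q$ on the support of $P$. If $h(P)=h(V)$, then $h(Q)=h(V)$.*

*Proof.* Rule (a) is immediate. Rules (b) and (c) are trivial if one of the vectors is zero, so assume otherwise.

For (b), put $V=S\vee T$. The quantity

$$1\{h(S)\ne h(V)\}+1\{h(T)\ne h(V)\}-1\{h(S)\ne h(T)\}$$

is nonnegative, and it is at least $1$ when (b) fails. Its mean is at most $3\beta$, because $1-J(S,T)=(1-J(S,V))+(1-J(T,V))$.

For (c), let $V_1$ and $V_2$ be the parts of $V$ on and off the support of $P$. Put $Q'=P\vee V_2$, so that $J(Q',V_1)=J(P,V)$. Suppose that $h(Q')=h(V_1)$. Rule (b) for $V=Q'\vee V_1$ gives $h(V)=h(Q')$. Rule (b) for $Q'=P\vee V_2$ and rule (a) for $V_1,V_2$ give $h(Q')=h(P)$. Therefore

$$\Pr\big(h(P)=h(Q')=h(V)\big)\ge J(P,V)-O(\beta).$$

Since $\Pr(h(P)=h(V))\le J(P,V)+\beta$, the event $h(P)=h(V)\ne h(Q')$ has probability $O(\beta)$. Finally, $Q'=Q\vee V_2$. By (a) and (b), $h(Q')=h(P)$ implies $h(Q')=h(Q)$ outside probability $O(\beta)$. ∎

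Hash values need not name a column, so we next attribute them to columns. Let $X$ be a finite collection of points, each located at a column. Write $X^g$ for the vector with weight $g$ on those columns and zero elsewhere.

Fix $\omega$, $j$ and $g\ge1$. For $A\subseteq X$, put $\phi(A)=1\{h(A^g)=h(X^g)\}$. We say that $x\in X$ *owns* $X^g$ if $\phi(A)\ne1\{x\in A\}$ for less than a quarter of all subsets $A$. There is at most one owner, since the indicators of two different points disagree on half of the subsets.

**Lemma 2.** *Let $X$ be nonempty with distinct columns, and let $A$ be a uniform subset of $X$. With probability $1-O(\beta)$ over $(\omega,j,A)$, the vector $X^g$ has an owner $x$, we have $\phi(A)=1\{x\in A\}$, and $x$ also owns $A^g$ if $x\in A$.*

*Proof.* Three independent uniform subsets $A,A',A''$ cut $X$ into eight cells. Apply (a) and (b) to all pairs of disjoint unions of cells. Outside probability $O(\beta)$, there is then a cell such that, on unions of cells, $\phi$ is the indicator of containing that cell.

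Let $\eta$ be the probability, given $(\omega,j)$, that there is no such cell. Then $\mathbb E\eta=O(\beta)$. With conditional probability at least $1-\eta$,

$$\phi(A\triangle A')=\phi(A)\oplus\phi(A'),\qquad \phi(X\setminus A)=1-\phi(A),\qquad \phi(A\cap A')=\phi(A)\phi(A'),$$

and $\phi(\mathrm{Maj}(A,A',A''))=\mathrm{Maj}(\phi(A),\phi(A'),\phi(A''))$.

The linearity test [2; 16, Section 1.6] states that if the first relation holds with probability at least $1-\eta$, then for some $I\subseteq X$ the function $\phi$ agrees with $A\mapsto|A\cap I|\bmod2$ on at least a $1-\eta$ fraction of subsets. Suppose $\eta<1/20$.

The second relation excludes $I=\emptyset$. Suppose $|I|=d\ge2$. In $\pm1$ notation, $\mathrm{Maj}(u,v,w)=(u+v+w-uvw)/2$. For the parity function, the two sides of the majority relation therefore have correlation $(3\cdot2^{-d}-(-2)^{-d})/2\le1/4$. They disagree with probability at least $3/8>5\eta$, which is impossible.

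Hence $I=\{x\}$, and $x$ is the owner. Moreover,

$$\Pr_{A,A'}\big(\phi(A)=1,\ \phi(A\cap A')\ne1\{x\in A'\}\big)\le2\eta.$$

Given $A$, the set $A\cap A'$ is a uniform subset of $A$. By Markov's inequality, at most an $8\eta$ fraction of the sets $A$ contain $x$, have $\phi(A)=1$, and are not owned by $x$. Averaging over $(\omega,j)$ and using $\Pr(\eta\ge1/20)=O(\beta)$ completes the proof. ∎

### A.2 Random Data

We prove Proposition 1 by contradiction. From here to the end of Section A.3, assume

$$\varepsilon\sqrt n\le s^{-C},\qquad \xi:=\gamma\lambda^{1-s}+\lambda^{s-1}\le s^{-Cs}2^{-b/(s-r)}.\tag{2}$$

Set

$$\delta=\frac1{C_0s^7},\qquad N=\frac n\delta,\qquad \kappa=s^2\delta^2+\gamma.$$

Here $C_0$ is a large absolute integer, and $C$ is chosen large after $C_0$. By (2), $\lambda\le s^{-C}$, so $(s+1)n\le N\le K/2$.

Let $Z$ be the indicator vector of $N$ fixed columns. Call $X^g$ *live* if $h(Z\vee X^g)=h(X^g)$. The zero vector is never live.

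A *random list* consists of a Poisson($n$) number of independent uniform columns, independent of $(\omega,j)$. For a random list $X$, Mecke's formula [15, Theorem 4.1] reads

$$\mathbb E\sum_{x\in X}F(x,X)=n\,\mathbb EF(i,R+i)\qquad(F\ge0),$$

where $R$ is a random list and $i$ is an independent uniform column.

For up to $s+1$ random lists, the probability that a column is repeated or lies in the support of $Z$ is at most $K^2/D$. Lemmas 1 and 2 therefore apply to such lists with $\gamma$ in place of $\beta$.

We say that $X^g$ is *won by* $(x,y)$ if it is live, $x$ owns it, and $h(X^g)=y$. For fixed $(\omega,j)$, define

$$W_g(i,y)=\Pr_R\big((R+i)^g\text{ is won by }(i,y)\big).$$

If $W_g(i,y)>1/2$ for some $y$, that $y$ is unique. We then call $i$ a *$g$-candidate* and write $q_g(i)=y$. Otherwise $q_g(i)$ is undefined. The function $q_g$ depends on $(\omega,j)$ but not on any data vector.

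Let $\mu_g$ be $n$ times the fraction of columns that are $g$-candidates. Call $X^g$ *exceptional* if it is live but is not won by $(x,q_g(x))$ for any $x\in X$.

**Lemma 3.** *For $1\le g\le s$, we have $\mu_g\le2$ and $\mathbb E\mu_g^2=O(\kappa)$. For a random list $X$, the vector $X^g$ is exceptional with probability $O(\kappa)$.*

*Proof.* We drop the superscript and subscript $g$. Let $X,X'$ be independent random lists and put $Y=X+X'$. Given $Y$, the list $X$ is a uniform subset of it. By (c),

$$\Pr\big(X\text{ live},\ h(Z\vee Y)\ne h(X)\big)\le\mathbb E\big[J(X,Z\vee X)-J(X,Z\vee Y)\big]+O(\gamma)=O(\kappa).\tag{3}$$

The last step holds because, for distinct columns outside $Z$, the difference is at most $g^2|X||X'|/N^2$.

By (3), its analogue for $X'$, and (a), both lists are live with probability $O(\kappa)$. Mecke's formula gives $\mu\le2\Pr(X\text{ live}\mid\omega,j)$. Both claims about $\mu$ follow.

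For the last claim we use two implications.

*Adding points.* If $X$ is live, then outside probability $O(\kappa)$ both $X$ and $Y$ are won, and by the same pair. Indeed, (3) and (c) give $h(Z\vee Y)=h(Y)=h(X)$. Lemma 2 then gives an owner of $Y$ that lies in $X$ and owns $X$.

*Deleting points.* If $Y$ is won by $(x,y)$ and $A$ is a uniform subset of $Y$ containing $x$, then outside probability $O(\gamma)$ the list $A$ is won by $(x,y)$. Lemma 2 gives the owner and the value, and (c) gives liveness. Conditioning on $x\in A$ costs a factor of $2$.

Take independent random lists $R,R'$, and pass from $R+i$ to $R+R'+i$ and then to $R'+i$. Apply Mecke's formula to the two implications, with means $n$ and $2n$ respectively. This gives

$$n\,\mathbb E\sum_yW(i,y)\big(1-W(i,y)\big)=O(\kappa).$$

By Mecke's formula again, the probability that $X$ is won by a pair not of the form $(x,q(x))$ is

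$$n\,\mathbb E\sum_yW(i,y)\,1\{W(i,y)\le1/2\}=O(\kappa).$$

By the first implication, $X$ is live without being won with probability $O(\kappa)$. ∎

For a set $\Lambda$ of hash indices, put $\nu(\Lambda)=n|\Lambda|/M$. The next lemma is the only place where $\varepsilon$ is used.

**Lemma 4.** *Let $X=R+i$, with $R$ a random list and $i$ an independent uniform column. For $0\le g<g'\le s$, put*

$$\Lambda(g,g')=\{j:\ X^{g'}\text{ is live and owned by }i,\ \ h_j(X^{g'})\ne h_j(X^g)\}.$$

*Then $\mathbb E\,|\nu(\Lambda(g,g'))-(g'-g)\delta|=O(\varepsilon\sqrt n+\kappa)$.*

*Proof.* First fix any list $X$ of distinct columns outside $Z$. Let $A$ be a uniform subset of $X$, and put $V=Z\vee X^{g'}$. Outside probability $O(\beta)$, two equivalences hold.

First, $h(V)=h(A^{g'})$ if and only if $X^{g'}$ is live and its owner lies in $A$. This follows from (c) and Lemma 2.

Second, $h(V)=h(A^g)$ if and only if $h(V)=h(A^{g'})=h(X^g)$. In the forward direction, (c) gives $h(V)=h(X^g)$. Rules (a) and (b), applied to $V=A^{g'}\vee(Z\vee(X\setminus A)^{g'})$, give $h(V)=h(A^{g'})$. For the converse, apply (a) and (b) to $X^g=A^g\vee(X\setminus A)^g$.

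Let $a_x$ be the fraction of indices $j$ for which $X^{g'}$ is live, is owned by $x$, and has $h_j(X^{g'})\ne h_j(X^g)$. The equivalences give

$$\mathbb E\Big|\hat J(V,A^{g'})-\hat J(V,A^g)-\sum_{x\in A}a_x\Big|=O(\beta).$$

On the other hand, $J(V,A^{g'})-J(V,A^g)=\alpha|A|$, where $\alpha=(g'-g)/(N+g'|X|)$. Hence

$$\mathbb E\Big|\sum_{x\in A}(a_x-\alpha)\Big|=O(\varepsilon),$$

and the same holds for $X\setminus A$.

Khintchine's inequality [19] states that $\mathbb E|\sum_x\pm z_x|\ge\|z\|_2/\sqrt2$ for independent uniform signs. Together with Cauchy–Schwarz, it yields

$$\mathbb E\sum_{x\in X}|a_x-\alpha|=O\big(\varepsilon\sqrt{|X|}\big).$$

This sum is at most $2$ for every list. Averaging over a random list and applying Mecke's formula, we obtain, for $X=R+i$,

$$\mathbb E|\nu(\Lambda(g,g'))-n\alpha|=O(\varepsilon\sqrt n+\gamma).$$

Finally, $|n\alpha-(g'-g)\delta|\le s^2\delta|X|/N$, and the right side has mean at most $2s^2\delta^2$. ∎

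The bias guarantee applies only to data chosen independently of the seed. We need to transfer it to data in which several columns share a bin.

To *plant* $t$ lists, choose $k$ uniformly, choose $i_1,\dots,i_t$ independently and uniformly in $B_k$, and set $X_m=R_m+i_m$ for independent random lists $R_m$. Write $\Pr^*$ and $\mathbb E^*$ for this law. Write $\Pr$ for the law in which the $X_m$ are independent random lists. Since the bins have equal size, each planted list on its own has the law used in Lemma 4.

**Lemma 5.** *Let $E$ be an event determined by $\omega$, $j$ and the multisets $X_1,\dots,X_t$. Let $i$ be a further independent uniform column of $B_k$. Then*

$$n\Pr{}^*\big(E,\ i_1\text{ owns }X_1^g,\ R_2,\dots,R_t\text{ miss }B_k\big)\le\lambda^{1-t}\Pr(E),\tag{4}$$

$$n\Pr{}^*\big(E,\ i\text{ is a }g\text{-candidate},\ R_1,\dots,R_t\text{ miss }B_k\big)\le\lambda^{1-t}\Pr(E)+\lambda^{t-1}\mathbb E\mu_g^2.\tag{5}$$

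*Proof.* Fix $\omega$ and $k$. The law of $R_m+i_m$, restricted to the event that $R_m$ misses $B_k$, equals $\lambda^{-1}$ times the law of a random list, restricted to the event that it has exactly one point in $B_k$.

For (4), apply this identity to $X_2,\dots,X_t$ and apply Mecke's formula to $X_1$. The bound follows because $X_1^g$ has at most one owner.

For (5), let $p_k$ be the fraction of $g$-candidates in $B_k$, so that $\lambda\sum_kp_k=\mu_g$. Let $I_k$ indicate that each list has exactly one point in $B_k$. The left side of (5) equals $\lambda^{1-t}\,\mathbb E[1_E\sum_kp_kI_k]$.

For numbers $z_k\in[0,1]$ we have $\sum_kz_k\le1+\sum_{k<k'}z_kz_{k'}$; both sides are multilinear, so it suffices to check $z_k\in\{0,1\}$. Apply this with $z_k=p_kI_k$, and use $\mathbb E[I_kI_{k'}\mid\omega,j]\le\lambda^{2t}$ for $k\neq k'$. ∎

### A.3 Proof of Proposition 1

Plant $s$ lists. For $w\in\{0,\dots,s\}^s$, put

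$$U(w)=Z\vee X_1^{w_1}\vee\dots\vee X_s^{w_s},\qquad \tau=\frac\delta{2s+1}.$$

Call the planting *clean* if $Z$ and all the $R_m$ miss $B_k$, and $i_1,\dots,i_s$ are distinct. This fails with probability at most $N/K+s\lambda+s^2K/D$, which is at most $0.1$ by (2).

**Step 1: the hashes of the planted columns behave consistently.** Call $j$ *relevant* if, for some $m$ and $g\geq1$, the vector $X_m^g$ is live and owned by $i_m$. A relevant $j$ is *good* if the following three conditions hold, and *bad* otherwise.

- **(G1)** Every live $X_m^g$ is won by $(i_m,q_g(i_m))$.
- **(G2)** Let $w'$ be obtained from any $w$ by raising one coordinate $w_m$ by $1$. If $h(U(w'))\ne h(U(w))$, then $X_m^{w'_m}$ is live and $h(U(w'))=h(X_m^{w'_m})\ne h(X_m^{w_m})$.
- **(G3)** For all $w$ and $m$, if $X_m^{w_m}$ is live, then $h(U(w))\ne h(Z)$.

Under $\Pr$, conditions (G2) and (G3) fail with probability $O(s(s+1)^s\gamma)$. For (G2), the equality follows from (b) applied to $U(w')=U(w)\vee X_m^{w'_m}$. Liveness follows from (c) with $P=X_m^{w'_m}$ and $Q=Z\vee P$. The inequality follows from (c) with $P=X_m^{w_m}$ and $Q=U(w)$. For (G3), use (c) with $P=Z$ and $Q=Z\vee X_m^{w_m}$, followed by (a). We transfer these bounds to $\Pr^*$ by (4), once for each of the $s^2$ possible witnesses of relevance.

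Now suppose that $(m,g)$ witnesses relevance and that (G1) fails at $(m',g')$. One of three events occurs. For each, $n$ times its $\Pr^*$-probability on clean plantings is $O(\kappa)$.

1. The vector $X_m^g$ is live and owned by $i_m$, but $i_m$ is not a $g$-candidate. Use Mecke's formula and Lemma 3.
2. The column $i_m$ is a $g$-candidate and $R_{m'}$ contains a $g'$-candidate. By independence given $(\omega,j)$, the bound is $\mathbb E\mu_g\mu_{g'}=O(\kappa)$.
3. The column $i_m$ is a $g$-candidate and $X_{m'}^{g'}$ is exceptional. If $m'\ne m$, use (5) with $t=1$. If $m'=m$, Mecke's formula gives $\mathbb E[\ell\cdot1\{X^{g'}\text{ exceptional}\}]$, where $\ell$ counts the $g$-candidates in a random list $X$. Given $(\omega,j)$, this count is Poisson with mean $\mu_g$. Now use $\ell\le1+\binom\ell2$ and Lemma 3.

Altogether,

$$\mathbb E^*\big[1_{\rm clean}\,\nu(\text{bad})\big]=O\big(s^4\kappa+s^3(s+1)^s\xi\big).$$

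Write $\Lambda_m$ for the sets of Lemma 4 associated with $X_m$. We want, for all $m$ and $1\le g\le s$,

$$\nu(\text{bad})\le\tau,\qquad \nu(\Lambda_m(g-1,g))\le\delta+\tau,\qquad \nu(\Lambda_m(0,s))\ge s\delta-\tau.\tag{6}$$

By Markov's inequality, the probability that the planting is clean and (6) fails is

$$O\Big(s^7\delta+\tau^{-1}\big(s^2\varepsilon\sqrt n+s^4(s+1)^s\xi\big)\Big).$$

By (2), this is at most $0.1$ once $C_0$, and then $C$, are large enough.

**Step 2: some choice of weights needs all $s$ columns.** Assume (6). Start from $w=0$, so that $U(w)=Z$. We raise one coordinate of $w$ at a time. A good index $j$ is *held* by $m$ if the most recent change in $h_j(U(w))$ occurred when $w_m$ was raised. Initially no index is held.

As long as some $m$ holds a set of $\nu$-measure less than $\tau$, raise $w_m$ by $1$. By (G1) and (G2), raising $w_m$ to $g$ gives $m$ only indices from $\Lambda_m(g-1,g)$, and on these indices the new hash value is $q_g(i_m)$. The other holdings can only shrink. Every holding therefore stays below $\delta+2\tau$.

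The procedure never needs to raise a coordinate above $s$. If $w_m=s$, then by (G3) every good index in $\Lambda_m(0,s)$ has changed its value and is held. The holdings then total at least $s\delta-2\tau$. If $m$ held less than $\tau$, the total would be less than

$$(s-1)(\delta+2\tau)+\tau=s\delta-2\tau,$$

a contradiction. So the procedure stops at some $w$ where every $m$ holds at least $\tau$.

For a vector $y=(y_1,\dots,y_M)$ of hash values, define

$$L(y)=\Big\{i\in B_k:\ \nu\{j:\ y_j=q_g(i)\text{ at index }j\text{, for some }g\}\ge\tau\Big\}.$$

This set depends only on $\omega$, $k$ and $y$. Let $y(w)$ be the hash vector of $U(w)$. We have shown that, under (6),

$$\text{there is a }w\text{ with }\ i_1,\dots,i_s\in L(y(w)).\tag{7}$$

**Step 3: the sets $L(y(w))$ are small.** Fix $w$, and let $i$ be a fresh uniform column of $B_k$. By Markov's inequality,

$$\mathbb E^*\Big[1_{\rm clean}\frac{|L(y(w))|}{|B_k|}\Big]\le\frac1\tau\sum_{g=1}^s n\Pr{}^*\big(\text{clean},\ q_g(i)=h(U(w))\big).\tag{8}$$

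Let $E$ be the event that $h(U(w))$ is none of $h(Z),h(X_1^{w_1}),\dots,h(X_s^{w_s})$. By (b), $\Pr(E)=O(s\gamma)$. By (5) with $t=s$, this event contributes $O(s\xi)$ to each summand of (8).

Outside $E$, the value $q_g(i)$ must equal $h(Z)$ or some $h(X_m^{w_m})$. Form $X'=R'+i$ with a fresh random list $R'$. By the definition of a candidate, with conditional probability more than $1/2$ the column $i$ owns $(X')^g$ and $h((X')^g)=q_g(i)$.

By (a) and (4), the case $q_g(i)=h(Z)$ therefore contributes $O(\gamma)$, taking $t=1$. Each case $q_g(i)=h(X_m^{w_m})$ contributes $O(\gamma/\lambda)$, taking $t=2$ and the lists $X',X_m$.

Since $s\ge2$, the right side of (8) is $O(s^2\xi/\tau)$. Apply Markov's inequality and a union bound over $w$. Except with probability $0.1$, a clean planting satisfies

$$\frac{|L(y(w))|}{|B_k|}\le\theta:=s^{C_1s}\xi\quad\text{for all }w,\tag{9}$$

where $C_1$ depends only on $C_0$. By (2), $\theta\le1$ when $C\ge C_1$.

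**Step 4: counting summaries.** With probability at least $0.7$, the planting is clean and both (7) and (9) hold. We now bound this probability from above.

Fix $\omega$, $k$ and $R_1,\dots,R_s$, with $Z$ and all the $R_m$ missing $B_k$. The columns $i_1,\dots,i_s$ are still independent and uniform in $B_k$. Provided they are distinct, $w$ determines the profile of $U(w)$ and the summaries of all other bins.

The summary of $B_k$ consists of a $b$-bit string $\sigma$ and the entries $(i_m,w_m)$ for $m$ in some set $I$ with $|I|\le r$. For each fixed triple $(w,I,\sigma)$, the resulting hash vector $y$ is a function of $(i_m)_{m\in I}$ alone. The other planted columns, at least $s-r$ of them, are independent of $y$. So the probability that $|L(y)|\le\theta|B_k|$ and that they all lie in $L(y)$ is at most $\theta^{s-r}$.

A union bound over $(w,I,\sigma)$, followed by (2), gives

$$0.7\le(s+1)^s\,2^s\,2^b\,\theta^{s-r}\le(2s+2)^s\,s^{-(C-C_1)s}.$$

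This is false for large $C$. ∎

### A.4 Proof of Theorem 1

Take $s=r+1$, and let $c_1=s^{-Cs}2^{-b}$.

For part 1, take $n=\lceil K^{2r/(2r+1)}\rceil$, so that $\lambda^r=\Theta(K^{-r/(2r+1)})$. If $\varepsilon>s^{-C}/\sqrt n$, we are done. Otherwise Proposition 1 gives $\gamma\ge c_1\lambda^r/2$ for large $K$. Since $K^2/D\le1/K$,

$$\varepsilon\ge\beta\ge c_1\lambda^r/2-1/K=\Omega(K^{-r/(2r+1)}).$$

For part 2, suppose $\mathcal E\le s^{-2C}$ and take $n=\lfloor s^{-2C}/\mathcal E\rfloor\ge1$. Then $\varepsilon\sqrt n\le s^{-C}$. By part 1, $\lambda=O(K^{-1/(2r+1)})$, so again $\gamma\ge c_1\lambda^r/2$ for large $K$. Since $K^2/D\le K^{-r-1}\le\lambda^r/K$, we get $\beta\ge c_1\lambda^r/4=\Omega((K\mathcal E)^{-r})$. ∎

### A.5 Proof of Theorem 2

Take $s=17\rho$, so that $2^{-b/(s-r)}\ge K^{-1/16}$. Choose $c$ small enough that $s^{Cs}\le K^{1/32}$. Put $n=\lceil K^{1-1/(4(s-1))}\rceil$. For large $K$,

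$$n\ge K^{3/4},\qquad K^{-1/4}\le\lambda^{s-1}\le2K^{-1/4}.$$

If $\varepsilon\sqrt n\le s^{-C}$, Proposition 1 gives $\gamma K^{1/4}+2K^{-1/4}>K^{-1/8}$. For large $K$, this implies

$$\varepsilon\ge\gamma-1/K\ge K^{-3/8}/2\ge1/(2\sqrt n).$$

So in every case $\varepsilon\sqrt n\ge s^{-C}$. Using $2\le s^{2C}\le K^{1/(16s)}$, we conclude that

$$\mathcal E\ge\frac{s^{-2C}}n\ge\frac12K^{-1/(16s)}K^{-1+1/(4s)}\ge K^{-1+1/(8s)}.\qquad∎$$

### A.6 Proof of Theorem 3

The *winner* of sample $j$ is the column with the smallest key $a_{ij}$ before any entry is discarded. Let $F_S$ be the fraction of samples whose winner for $S$ is discarded. If the winner is kept, the hash equals the CWS hash. Hence

$$|\hat J-\hat J_{CWS}|\le F_S+F_T.\tag{10}$$

The law of $F_S$ is invariant under scaling, so assume $\sum_iS_i=1$. The winner of each sample is then $i$ with probability $S_i$. The winning key $t_j$ is a standard exponential variable, independent of the winner.

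Condition on the winners and winning keys of one or two samples. The keys of the other columns remain independent, and by memorylessness they are stochastically no smaller than before. Each such column $i'$ therefore satisfies

$$\Pr(\pi_{i'}<t)\le MS_{i'}t.\tag{11}$$

*First moment.* If the winner of sample 1 is discarded, then $r$ other columns in its bin have $\pi_{i'}<t_1$. Any $r$ specified other columns lie in that bin with probability at most $K^{-r}$. By (11) and a union bound,

$$\mathbb EF_S\le\mathbb E\,\frac{(Mt_1/K)^r}{r!}=\Big(\frac MK\Big)^r.$$

With (10), this proves the bias bound.

*Second moment.* We bound the probability that the winners of samples 1 and 2 are both discarded, in three cases.

1. *The winners lie in different bins.* Two disjoint sets of $r$ further columns must lie in the two bins. For specified sets, this has probability zero if $r\ge D/K$. Otherwise it has probability
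$$\prod_{u=0}^{r-1}\frac{(D/K-1-u)^2}{(D-2-2u)(D-3-2u)}\le K^{-2r},$$
because $K\ge3$. By (11), this case contributes at most $(M/K)^{2r}\,\mathbb E[t_1^rt_2^r]/(r!)^2=(M/K)^{2r}$.

2. *The winners are distinct and share a bin.* This contributes at most $1/K$.

3. *One column $i$ wins both samples.* This has probability $S_i^2$. Given this event, $\pi_i$ is exponential with rate $2+(M-2)S_i\ge MS_i$. By (11), $\Pr(\pi_{i'}<\pi_i)\le S_{i'}/S_i$. Discarding $i$ requires some such $i'$ in its bin, so this case contributes at most $\sum_iS_i^2/(KS_i)=1/K$.

Adding the diagonal terms and using $M\le K$,

$$\mathbb EF_S^2\le\frac1M+\frac2K+\Big(\frac MK\Big)^{2r}\le\frac3M+\Big(\frac MK\Big)^{2r}.$$

By (10),

$$\mathbb E(\hat J-J)^2\le3\Big(\frac1{4M}+\mathbb EF_S^2+\mathbb EF_T^2\Big)\le\frac{19}M+6\Big(\frac MK\Big)^{2r}.$$

For $M=\lfloor K^{2r/(2r+1)}\rfloor$, the two terms are at most $38K^{-2r/(2r+1)}$ and $6K^{-2r/(2r+1)}$. ∎
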